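# Feasible Singular Values of Weighted Tree Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which sequences can be the singular values of the Hankel matrix of a weighted tree automaton (WTA). For automata on strings there is no constraint. For binary trees with $m$ leaf symbols, we show that a non-increasing sequence occurs if and only if its first $m$ terms carry more than half of its sum of squares. The same criterion holds in infinite rank. For latent-variable grammars, which have one Hankel matrix per nonterminal, we prove that the closure of the set of feasible squared singular values is a convex polyhedral cone, whatever the recursion in the grammar. Finally, we show that convexity fails for strongly convergent WTA and for probabilistic context-free grammars, where membership in the closure is NP-hard.

## 1 Introduction

Weighted tree automata include probabilistic context-free grammars (PCFG) and their latent-variable refinements, and the cost of parsing with them grows with the number of states. Rabusseau, Balle and Cohen (2016) proposed to reduce this number using the singular value decomposition of the infinite Hankel matrix of the automaton. They put the automaton in a canonical form, the singular value tree automaton (SVTA), and discard the states with small singular values. Their guarantees, and those of Balle and Rabusseau (2022), depend on how fast the singular values decay. They note that the decay may be very slow, and they work out the case where it is geometric. This raises a question that seems not to have been asked: *which sequences of singular values occur at all?*

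In this paper we study this question for the three kinds of model considered by Rabusseau et al. Section 2 shows that for WTA the answer is a single inequality. Section 3 treats latent-variable grammars with real weights, where up to closure the answer is a finite list of linear inequalities between squared singular values. Section 4 shows that strong convergence, the hypothesis under which the SVTA was introduced, imposes further constraints that encode a packing problem. The main proofs are in the appendix.

The corresponding problem for strings is classical. Already over one letter, every non-increasing positive sequence that is finite or tends to zero occurs (Treil, 1990; Megretskii et al., 1995), and Gérard and Grellier (2014) parametrize all the solutions. For a single tensor, the feasibility of singular values was studied by Hackbusch and Uschmajew (2017) and Krämer (2019). It is equivalent to a quantum marginal problem (Klyachko, 2004), and Krämer obtains polyhedral cones by splitting a fixed tensor network into independent local problems.

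That splitting is not available for a recursive grammar, which uses the same tensor at unboundedly many nodes. The local equations then have spurious solutions that are not Gram matrices of the automaton, and the main step of our convexity proof shows that these can be perturbed away. We use moment polytopes and the Kempf–Ness theorem; the latter was applied to realizations of linear systems by Helmke (1993). One step of our hardness proof is close in spirit to the description of zero-entropy matrix equilibrium states by Morris (2018).

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[X,Y]=XY-YX$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order. An *isometry* is a matrix $W$ with $W^\top W=I$. The adjoint of a linear map $\Phi$ between matrix spaces is $\Phi^*$.

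## 2 Singular Values of Tree Hankel Matrices

We first recall the objects involved. We then characterize their singular values and draw some consequences for approximate minimization.

### 2.1 Weighted Tree Automata

Let $\Sigma=\{\sigma_1,\dots,\sigma_m\}$. Let $\mathfrak T$ be the set of rooted full binary trees with leaves labeled in $\Sigma$, and let $|t|$ be the number of nodes of $t$. A *context* $c\in\mathfrak C$ is a tree in which exactly one leaf is a placeholder $*$. Its *drop* is the depth of that leaf, and $c[t]$ is the result of substituting $t$ for it.

A WTA with $n$ states consists of $\alpha\in\mathbb R^n$, a tensor $\mathcal T\in\mathbb R^{n\times n\times n}$ and vectors $\omega_\sigma\in\mathbb R^n$. It computes $f(t)=\alpha^\top\omega(t)$, where $\omega(\sigma)=\omega_\sigma$ and $\omega((t_1,t_2))=\mathcal T(I,\omega(t_1),\omega(t_2))$.

The *Hankel matrix* of any $f:\mathfrak T\to\mathbb R$ is $H_f(c,t)=f(c[t])$. Its rank, also called the rank of $f$, is the least number of states of a WTA computing $f$ (Bozapalidis and Louscou-Bozapalidou, 1983). When $H_f$ is a compact operator from $\ell_2(\mathfrak T)$ to $\ell_2(\mathfrak C)$, we denote its nonzero singular values by $\mathfrak s_1\ge\mathfrak s_2\ge\cdots$. We call the sequence of *squares* $\lambda_i=\mathfrak s_i^2$ the *spectrum* of $f$.

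### 2.2 Characterization of the Feasible Spectra

More than half of the nodes of a binary tree are leaves. Consequently the $m$ columns of $H_f$ indexed by leaves hold more than half of its squared Frobenius norm. Our first result says that this is the only obstruction.

**Theorem 1.** *The following hold:*

*(i) $H_f$ is bounded if and only if $\sum_t|t|f(t)^2<\infty$. In that case it is Hilbert–Schmidt, and $\|H_f\|_F^2+\|f\|_2^2\le2\sum_{i\le m}\lambda_i$.*

*(ii) A nonempty, finite or infinite sequence $\lambda_1\ge\lambda_2\ge\cdots>0$ is the spectrum of some $f:\mathfrak T\to\mathbb R$ if and only if*
$$\sum_{i>m}\lambda_i<\sum_{i\le m}\lambda_i .\tag{1}$$
*The function $f$ can be taken nonnegative. If the sequence has finite length $n$, then $f$ is computed by a WTA with $n$ states.*

*Proof.* See Appendix A. ∎

The construction in (ii) is explicit, and it uses $O(n)$ nonzero weights when the sequence has length $n$.

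### 2.3 Consequences for Approximate Minimization

Theorem 1 tells us how slow the decay can be. For $k>m$, inequality (1) gives
$$\mathfrak s_k<\sqrt{\frac{m}{k-m}}\;\mathfrak s_1 .$$
Taking $\lambda_1=\dots=\lambda_m$ and $\lambda_{m+1}=\dots=\lambda_k$ shows that the constant is optimal for $k\ge2m$. Geometric decay $\mathfrak s_i=C\theta^i$, with $0<\theta<1$ and $n>m$ states, is feasible exactly when $2\theta^{2m}<1+\theta^{2n}$.

For strings over one letter, the best spectral-norm approximation with $k$ states has error exactly $\mathfrak s_{k+1}$ (Adamyan et al., 1971). Trees behave differently. If $g$ has rank at most $k$, then Theorem 1(i) applied to $f-g$ and the Eckart–Young theorem give
$$\|H_f-H_g\|^2\ge\frac1{2m}\sum_{i>k}\mathfrak s_i^2 .$$
The spectrum $(n,1,\dots,1)$ of length $n$ satisfies (1). So for fixed $k\ge1$ and $m$, the ratio between the best error and $\mathfrak s_{k+1}$ is unbounded.

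## 3 Spectra of Latent-Variable Grammars

A latent-variable grammar refines each nonterminal of a fixed context-free grammar into several states. Spectral methods for these models use one singular value decomposition per nonterminal (Cohen et al., 2014). In this section we describe how these spectra constrain one another.

### 3.1 Automata over a Skeleton

A *skeleton* has finitely many nonterminals, a start symbol $S$, and finitely many named rules $r:a\to b_1\cdots b_p$ with $p\ge0$. We omit terminals, so different rules may have the same shape. Let $f$ be a real function on derivation trees rooted at $S$. For each nonterminal $a$, the block $H_f^a(c,t)=f(c[t])$ is indexed by contexts with a hole of type $a$ and by derivation trees rooted at $a$. The spectrum of $f$ is now the tuple of the spectra of these blocks.

Fix positive integers $\mathbf n=(n_a)$ and put
$$V_a=\mathbb R^{n_a},\qquad V=\bigoplus_aV_a,\qquad F(V)=\bigoplus_{r:\,a\to b_1\cdots b_p}V_{b_1}\otimes\cdots\otimes V_{b_p}.$$
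An empty tensor product is $\mathbb R$, and the summand of a rule has the type of its left-hand side. From now on *all subspaces and linear maps respect types*. Thus a matrix $X$ on $V$ is block diagonal. When it is symmetric, $\operatorname{eig}(X)$ lists the ordered eigenvalues of each block. We define
$$F(X)=\bigoplus_rX_{b_1}\otimes\cdots\otimes X_{b_p},\qquad \Delta(X)=\bigoplus_r\sum_{i=1}^pI\otimes\cdots\otimes X_{b_i}\otimes\cdots\otimes I .$$
The adjoint $\Delta^*$ is a sum of partial traces. For a subspace $R\subseteq V$, the subspace $F(R)\subseteq F(V)$ is defined in the same way as $F(V)$.

An *automaton* is a pair $(W,\alpha)$ with $\alpha\in V_S$ and $W:V\to F(V)$. Writing $W_r$ for the component of rule $r$, it computes $f(t)=\alpha^\top\omega(t)$, where
$$\omega(r(t_1,\dots,t_p))=W_r^\top(\omega(t_1)\otimes\cdots\otimes\omega(t_p)).$$
Contracting the same tensors along a context gives vectors $\alpha(c)$ with $f(c[t])=\alpha(c)^\top\omega(t)$. The WTA of Section 2 are the case of one nonterminal, one binary rule and $m$ nullary rules.

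The automaton is *minimal* if the $\omega(t)$ span $V$ and the $\alpha(c)$ span $V$. Every function whose blocks have ranks $\mathbf n$ is computed by a minimal automaton. This is the usual construction, which identifies $V_a$ with the column space of $H_f^a$ and lets $\omega(t)$ be the column of $t$.

The *conjugate* of $(W,\alpha)$ by an invertible $Q$ is $(F(Q)WQ^{-1},Q\alpha)$. Its tree and context vectors are $Q^{-\top}\omega(t)$ and $Q\alpha(c)$, so it computes the same function.

### 3.2 Convexity of the Feasible Spectra

For $W:V\to F(V)$ let $\Phi_W(X)=\Delta^*(WXW^\top)$. A *normal triple* is a triple $(W,\Lambda,\alpha)$ with
$$W^\top W=I,\qquad\Lambda\succ0,\qquad\Lambda=\alpha\alpha^\top+\Phi_W(\Lambda).\tag{2}$$
These are the fixed-point equations for the two Gram matrices in Rabusseau et al. (2016), written in a basis where the Gram matrix of trees is the identity. The *reachable space* $R(W,\alpha)$ is the smallest subspace $R$ with $\alpha\in R$ and $WR\subseteq F(R)$.

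**Lemma 1.** *A function has bounded Hankel blocks of ranks $\mathbf n$ if and only if it is computed by $(W,\alpha)$ for some normal triple $(W,\Lambda,\alpha)$ with $R(W,\alpha)=V$. In that case $(W,\alpha)$ is minimal and the spectrum of the function is $\operatorname{eig}(\Lambda)$.*

*Proof.* See Appendix B. ∎

The substitution $Z=W\Lambda^{1/2}$ turns (2) into the single equation
$$Z^\top Z=\alpha\alpha^\top+\Delta^*(ZZ^\top).\tag{3}$$
We call an automaton $(Z,\alpha)$ satisfying (3) *balanced*. This equation says that $\|Z\|_F^2+\|\alpha\|^2$ is stationary under conjugation. Note that $(Z,\alpha)$ and $(W,\alpha)$ compute different functions. The proof of the next theorem uses both.

**Theorem 2.** *Fix a skeleton, and let $\mathbf n$ be the vector of block ranks of some function. The closure of the set of spectra of functions with bounded Hankel blocks of ranks $\mathbf n$ is*
$$\mathcal K=\{\operatorname{eig}(Z^\top Z):(Z,\alpha)\text{ is balanced}\},$$
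*and $\mathcal K$ is a rational convex polyhedral cone.*

*Proof.* See Appendix C. ∎

For the skeleton of Section 2, Theorem 1 shows that $\mathcal K$ is defined by $\lambda_1\ge\dots\ge\lambda_n\ge0$ and the non-strict form of (1). One should not expect so short a description in general. Take a rule $S\to abc$ together with nullary rules for $a$, $b$ and $c$. The blocks of these three nonterminals are the matricizations of an arbitrary third-order tensor, so this skeleton already contains the quantum marginal problem of Klyachko (2004).

## 4 Spectra of Strongly Convergent Functions

We return to the setting of Section 2. Rabusseau et al. (2016) call $f$ *strongly convergent* if $\sum_t|t||f(t)|<\infty$. For a PCFG this means that the expected tree size is finite. The next theorem shows that this hypothesis changes the answer to our question.

**Theorem 3.** *Let $m\ge2$ and $n=4m$. Let $x_1\ge\dots\ge x_{3m}$ be real numbers in $(B/4,B/2)$ with sum $mB$, and let $\lambda=(B,\dots,B,x_1,\dots,x_{3m})\in\mathbb R^n$. The following are equivalent:*

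*(a) $\lambda$ is a limit of spectra of strongly convergent functions of rank $n$.*

*(b) $\lambda$ is a limit of spectra of positive multiples of tree distributions generated by PCFG with $n$ nonterminals and finite expected tree size.*

*(c) The numbers $x_i$ can be partitioned into $m$ groups, each with sum $B$.*

*Proof.* See Appendix D. ∎

For integer data, (c) is the strongly NP-complete problem 3-Partition (Garey and Johnson, 1979). Thus, with $m$ part of the input, membership in the closure of the feasible spectra is strongly NP-hard for strongly convergent WTA and for PCFG up to scale. For general WTA it takes one comparison.

These two closures also fail to be convex. Take $m=2$ and $B=100$. Both $x=(38,36,32,32,31,31)$ and $x=(34,34,34,34,32,32)$ satisfy (c), but their midpoint does not. Lowering the last entry of the midpoint slightly gives a sequence that satisfies (1) and stays outside the closure. It is the spectrum of a WTA with eight states, but of no strongly convergent function.

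## 5 Conclusion

We characterized the singular values of tree Hankel matrices by one inequality, proved a convexity theorem for arbitrary latent-variable grammars, and showed that strong convergence makes the problem non-convex and NP-hard. Theorem 1 is exact, whereas Theorems 2 and 3 concern closures. It remains open which points of $\mathcal K$ are attained for a general skeleton, and whether exact membership is also NP-hard in the strongly convergent case.

## References

Adamyan, V. M., Arov, D. Z., and Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*.

Balle, B. and Rabusseau, G. (2022). Approximate minimization of weighted tree automata. *Information and Computation*.

Bozapalidis, S. and Louscou-Bozapalidou, O. (1983). The rank of a formal tree power series. *Theoretical Computer Science*.

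Cohen, S. B., Stratos, K., Collins, M., Foster, D. P., and Ungar, L. (2014). Spectral learning of latent-variable PCFGs: Algorithms and sample complexity. *Journal of Machine Learning Research*.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability*. Freeman.

Gérard, P. and Grellier, S. (2014). Multiple singular values of Hankel operators. arXiv:1402.1716.

Hackbusch, W. and Uschmajew, A. (2017). On the interconnection between the higher-order singular values of real tensors. *Numerische Mathematik*.

Helmke, U. (1993). Balanced realizations for linear systems: A variational approach. *SIAM Journal on Control and Optimization*.

Kempf, G. and Ness, L. (1979). The length of vectors in representation spaces. In *Algebraic Geometry*, Lecture Notes in Mathematics 732.

Kirwan, F. (1984). Convexity properties of the moment mapping, III. *Inventiones Mathematicae*.

Klyachko, A. (2004). Quantum marginal problem and representations of the symmetric group. arXiv:quant-ph/0409113.

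Krämer, S. (2019). A geometric description of feasible singular values in the tensor train format. *SIAM Journal on Matrix Analysis and Applications*.

Megretskii, A. V., Peller, V. V., and Treil, S. R. (1995). The inverse spectral problem for self-adjoint Hankel operators. *Acta Mathematica*.

Morris, I. D. (2018). Ergodic properties of matrix equilibrium states. *Ergodic Theory and Dynamical Systems*.

Mumford, D., Fogarty, J., and Kirwan, F. (1994). *Geometric Invariant Theory*, third edition. Springer.

Ness, L. (1984). A stratification of the null cone via the moment map, with an appendix by D. Mumford. *American Journal of Mathematics*.

O'Shea, L. and Sjamaar, R. (2000). Moment maps and Riemannian symmetric pairs. *Mathematische Annalen*.

Rabusseau, G., Balle, B., and Cohen, S. B. (2016). Low-rank approximation of weighted tree automata. In *Proceedings of AISTATS*. arXiv:1511.01442.

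Treil, S. R. (1990). An inverse spectral problem for the modulus of the Hankel operator, and balanced realizations. *Algebra i Analiz*.

## A Proof of Theorem 1

A tree $t$ has $|t|$ decompositions $c[t']$, and $t'$ is a leaf in $(|t|+1)/2$ of them. Hence $\|H_f\|_F^2=\sum_t|t|f(t)^2$ and
$$\|H_f\|_F^2+\|f\|_2^2=2\sum_{\sigma\in\Sigma}\|H_f(:,\sigma)\|^2 .$$
If $H_f$ is bounded, the right-hand side is finite, so $H_f$ is Hilbert–Schmidt. By Ky Fan's maximum principle the right-hand side is then at most $2\sum_{i\le m}\lambda_i$. This proves (i) and the necessity of (1).

For sufficiency we build a PCFG whose expected nonterminal counts are proportional to the $\lambda_i$, and take the square root of its distribution.

Consider a finite or countable set of states with a root $q$ and a *root flow* $\rho>0$. Consider rules $r$ of the form $i\to\sigma$ or $i\to(j,k)$, with *flows* $x_r>0$. Write $\ell(r)$ for the left-hand side of $r$, and $\#_i(r)$ for the number of occurrences of $i$ on its right-hand side.

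**Lemma 2.** *Let $(\lambda_i)$ be positive and summable. Suppose that:*

*(A1) For every state $i$, the outflow $\sum_{\ell(r)=i}x_r$ and the inflow $\rho\,1_{i=q}+\sum_rx_r\#_i(r)$ both equal $\lambda_i$.*

*(A2) No two rules have the same right-hand side, and two binary rules with the same left-hand side differ in both positions.*

*(A3) The only solution of $\lambda_i\theta_i=\sum_rx_r\#_i(r)\theta_{\ell(r)}$ with all $\theta_i\in[0,1]$ is $\theta=0$.*

*Let $P(t)$ be the probability of deriving $t$ from $q$ when rule $r$ has probability $x_r/\lambda_{\ell(r)}$. Then $f=\sqrt{\rho P}$ has spectrum $(\lambda_i)$, up to order.*

*Proof.* Let $M(j,i)$ be the expected number of children in state $i$ of a node in state $j$. By (A1), the row vector $\lambda$ satisfies $\lambda=\rho1_q+\lambda M$. So $\lambda M^d$ decreases to a limit $\nu\le\lambda$, and $\nu=\nu M$ by dominated convergence. Applying (A3) to $\theta_i=\nu_i/\lambda_i$ gives $\nu=0$. Therefore $\lambda=\rho\sum_d1_qM^d$, and the expected number of nodes in state $i$ is $\lambda_i/\rho$. In particular the derivation is almost surely finite.

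Write $P(c[t])=\sum_iO_i(c)P_i(t)$ in terms of outside and inside probabilities. By the first half of (A2) and induction from the leaves, each $t$ has at most one $i$ with $P_i(t)\ne0$. By the second half, the state of a node is determined by its side and by the states of its parent and sibling. Descending from the root, each $c$ therefore has at most one $i$ with $O_i(c)\ne0$.

So $H_f$ is a direct sum of the rank-one blocks $\sqrt{\rho\,O_i(c)P_i(t)}$. The squared norm of block $i$ is $\rho\sum_{c,t}O_i(c)P_i(t)=\lambda_i$. ∎

Now let $\lambda$ satisfy (1) and have length $n\le\infty$. We may leave letters unused, so we assume that $m$ is the least integer for which (1) holds. Then
$$\delta=\sum_{i\le m}\lambda_i-\sum_{i>m}\lambda_i\in(0,2\lambda_m].$$
Below, $\varepsilon>0$ is sufficiently small, the root is state $1$, and rules with zero flow are dropped.

**The case $n\le2$.** If $n=1$, let $f$ equal $\sqrt{\lambda_1}$ on $\sigma_1$ and zero elsewhere. If $n=2$ and $\lambda_1=\lambda_2$, then $m=2$, and we let $f$ equal $\sqrt{\lambda_1/2}$ on $\sigma_2$ and on $(\sigma_1,\sigma_1)$, and zero elsewhere.

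If $n=2$ and $\lambda_1>\lambda_2$, take $\rho=\lambda_1-\lambda_2-2\varepsilon$ and the rules
$$1\to\sigma_1,\qquad1\to(1,2),\qquad2\to(2,2),\qquad2\to(1,1),$$
with respective flows $\lambda_1-\varepsilon$, $\varepsilon$, $(\lambda_2-\varepsilon)/2$ and $(\lambda_2+\varepsilon)/2$. Conditions (A1) and (A2) are immediate. The equations in (A3) give $\theta_2=\theta_1$ and then $\rho\theta_1=0$.

**The case $n\ge3$.** Here $m<n$. Put $h_i=\varepsilon2^{-i}\lambda_i$ for states $i\ge\max(m+1,3)$, and $h_i=0$ otherwise. For states $i>m$ put
$$e_i=2\sum_{l\ge i}h_l\in(0,\varepsilon\lambda_i],\qquad v_i=\lambda_i-e_i .$$
Let $\bar e=\sum_{i>m}e_i$, and let $e_{n+1}=0$ if $n$ is finite.

If $m=1$, set $\rho=\delta-e_2$ and $u_1=\sum_{i>1}v_i$. If $m\ge2$, set $\rho=e_{m+1}$ and
$$v_m=\frac\delta2-e_{m+1},\qquad u_1=\lambda_1-\rho-\bar e,\qquad u_j=\lambda_j\ \ (1<j<m),\qquad u_m=\lambda_m-\frac\delta2 .$$
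In both cases these numbers are nonnegative and $\sum_ju_j=\sum_iv_i$.

Cut an interval of this length into consecutive pieces of lengths $u_1,\dots,u_m$. Cut it a second time into consecutive pieces of lengths $v_i$, in increasing order of $i$. Let $y_{ij}$ be the length of the intersection of the pieces of $v_i$ and $u_j$. We need two properties.

* For each $i$, the set of $j$ with $y_{ij}>0$ consists of at most two consecutive integers. Indeed, $v_i\le\lambda_i\le u_j$ for $1<j<m$.
* We have $y_{mm}=0$ if $m\ge2$, and $y_{m+1,m}=0$ if $m\ge3$. For $m=2$ this holds because $\delta/2<\lambda_1$ gives $v_2\le u_1$. For $m\ge3$ it follows from
$$2u_m=\lambda_m+\lambda_{m+1}-\sum_{j<m}\lambda_j+\sum_{i>m+1}\lambda_i\le\sum_{i>m+1}\lambda_i\le2\sum_{i>m+1}v_i .$$

The grammar has the following rules.

| Rule | Flow |
|---|---|
| $1\to(i,i)$ | $h_i$ |
| $i\to(i-1,1)$, for $i>m$ | $e_i$ |
| $i\to(j,i)$ for odd $j$, and $i\to(i,j)$ for even $j$ | $y_{ij}$ |
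| $j\to\sigma_j$, for $j\le m$ | the positive amount that makes the outflow of $j$ equal to $\lambda_j$ |

If $m=1$ we make one change. We delete the rule $2\to(1,2)$, which has flow $v_2$. We add the rule $2\to(2,2)$ with flow $v_2/2$, and we add $v_2/2$ to the flow of $2\to(1,1)$. This alters neither (A1) nor (A3).

*Condition (A1).* The outflows are correct by construction. The inflow of $i>m$ is $2h_i+e_{i+1}+v_i=\lambda_i$. If $m=1$, the inflow of $1$ is $\rho+\bar e+e_2+u_1=\lambda_1$. If $m\ge2$, the inflows of $1$, of $1<j<m$, and of $m$ are respectively $\rho+\bar e+u_1$, $u_j$, and $e_{m+1}+v_m+u_m$. These equal $\lambda_1$, $\lambda_j$ and $\lambda_m$.

*Condition (A2).* The rules in the third row have $j<i$, so all right-hand sides are distinct. The binary rules of state $1$ clearly differ in both positions. A state $i>1$ has at most three binary rules, with right-hand sides $(j,i)$, $(i,j')$ and, when $i>m$, $(i-1,1)$. Their right entries are distinct. Their left entries can coincide only if $i=m+1$ and $j=m$ is odd. This is excluded by $y_{m+1,m}=0$ when $m\ge3$, and by the change above when $m=1$.

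*Condition (A3).* For $i>m$ the equation reads
$$e_i(\theta_i-\theta_1)=e_{i+1}(\theta_{i+1}-\theta_1).$$
Since $e_i$ reaches or tends to zero, $\theta_i=\theta_1$ for all $i>m$. If $m\ge2$, the equation of state $m$ gives $\theta_m=\theta_1$, because $v_m<\lambda_m$. The equations of the states $1<j<m$ then give $\theta_j=\theta_1$. Finally, the equation of state $1$ is $\lambda_1\theta_1=(\lambda_1-\rho)\theta_1$, so $\theta=0$.

Lemma 2 completes the proof. ∎

## B Proof of Lemma 1

We drop the subscript of $\Phi_W$. We have $\Phi^*(Y)=W^\top\Delta(Y)W$ and
$$\Phi(X)=\sum_KKXK^\top,\tag{4}$$
where $K$ runs over the maps obtained from some $W_r$ by contracting all its children but one with standard basis vectors. A subspace $R$ satisfies $WR\subseteq F(R)$ exactly when it is invariant under all these maps. Hence $R(W,\alpha)$ is the range of
$$\Gamma=\sum_{d<\dim V}\Phi^d(\alpha\alpha^\top).$$

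**Lemma 3.** *Let $(W,\Lambda,\alpha)$ be a normal triple with reachable space $R$, and let $\Pi$ be the orthogonal projection onto $R^\perp$. If $\Pi X\Pi=0$, then $\Phi^d(X)\to0$.*

*Proof.* Iterating (2) gives $\sum_d\Phi^d(\alpha\alpha^\top)\preceq\Lambda$ and $\Phi^d(\Lambda)\preceq\Lambda$. For $u\in R_a$, the matrix $uu^\top$ is dominated by a multiple of $\Gamma$, so $\Phi^d(uu^\top)\to0$. For $v\in V_a$, the matrix $vv^\top$ is dominated by a multiple of $\Lambda$, so $\Phi^d(vv^\top)$ stays bounded. By (4) and the Cauchy–Schwarz inequality,
$$\|\Phi^d(uv^\top)\|_F^2\le\operatorname{tr}\Phi^d(uu^\top)\cdot\operatorname{tr}\Phi^d(vv^\top)\to0 .$$
The matrix $X$ is a finite sum of such matrices $uv^\top$ and their transposes. ∎

We now prove Lemma 1. Suppose that $f$ has bounded blocks of ranks $\mathbf n$, and take a minimal automaton for it. The rows and columns of the blocks are square summable. By minimality, the Gram matrices
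$$G=\sum_t\omega(t)\omega(t)^\top,\qquad\Lambda=\sum_c\alpha(c)\alpha(c)^\top$$
are therefore finite and positive definite. After conjugating by $G^{1/2}$ we may assume $G=I$. The identity $G=W^\top F(G)W$ then says that $W$ is an isometry.

When $G=I$, summing over all sibling subtrees amounts to taking a partial trace. So the contexts of drop $d$ contribute $\Phi^d(\alpha\alpha^\top)$, and $\Lambda=\sum_d\Phi^d(\alpha\alpha^\top)$. This gives (2) and $R(W,\alpha)=V$. Since $G=I$, the spectrum of $f$ is $\operatorname{eig}(\Lambda)$.

Conversely, take a normal triple with $R(W,\alpha)=V$. Lemma 3 gives $\Phi^d\to0$. Let $G_d$ be the Gram matrix of the trees of depth less than $d$, so that $G_0=0$ and $G_{d+1}=W^\top F(G_d)W$. For any isometry $W$, induction gives $0\preceq G_d\preceq I$.

The inequality $1-\prod_ix_i\le\sum_i(1-x_i)$ on $[0,1]^p$ yields $I-F(G_d)\preceq\Delta(I-G_d)$. Hence $I-G_{d+1}\preceq\Phi^*(I-G_d)$, and $I-G_d\preceq(\Phi^*)^d(I)\to0$. Thus $G=I$, and the Gram matrix of contexts is
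$$\sum_d\Phi^d(\alpha\alpha^\top)=\Lambda-\lim_d\Phi^d(\Lambda)=\Lambda .$$
Both Gram matrices are finite and positive definite, which proves the remaining claims. ∎

## C Proof of Theorem 2

We use three known facts about a finite-dimensional unitary representation of a product of unitary groups, equipped with its standard quadratic moment map.

1. The ordered eigenvalue lists of the moment map at unit vectors form a rational convex polytope (Mumford's appendix to Ness, 1984; Kirwan, 1984).
2. If the representation satisfies $\overline{g\cdot z}=\bar g\cdot\bar z$, every point of this polytope is attained at a real vector. This is Theorem 3.1 of O'Shea and Sjamaar (2000), applied to projective space with complex conjugation as the involution.
3. If all polynomial invariants of the complexified group agree at two zeros of the moment map, these zeros lie in the same unitary orbit. Indeed, the complexified orbit of a zero is closed and contains a single unitary orbit of zeros (Kempf and Ness, 1979), and invariants separate closed orbits (Mumford et al., 1994).

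**Step 1: $\mathcal K$ is a rational convex polyhedral cone.** Let $U=\prod_aU(n_a)$. The group $U\times U$ acts on complex automata by $(g,h)\cdot(Z,\alpha)=(F(g)Zh^\top,g\alpha)$. At a real point the moment map is
$$\big(\alpha\alpha^\top+\Delta^*(ZZ^\top),\ Z^\top Z\big).$$
By Facts 1 and 2, as $(Z,\alpha)$ ranges over real automata, the pairs of eigenvalue lists of these two matrices form a rational convex polyhedral cone.

If the two lists are equal, then $(ZO,\alpha)$ is balanced for a suitable orthogonal $O$. So $\mathcal K$ is the slice of this cone on which the two lists agree.

By Lemma 1, every spectrum lies in $\mathcal K$. It remains to prove that the spectra are dense in $\mathcal K$.

**Step 2: reduction to minimal balanced automata.** Minimality is a Zariski-open condition, and by hypothesis it holds somewhere. So any balanced automaton $z$ is a limit of minimal automata $z_j$.

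The squared norm $\|Z\|_F^2+\|\alpha\|^2$ attains its minimum over the conjugates of $z_j$. Indeed, if a family of conjugates is bounded, then $Q^{-\top}\omega(t)$ and $Q\alpha(c)$ are bounded for each $t$ and $c$. By minimality, $Q$ and $Q^{-1}$ are then bounded.

Let $y_j$ be a minimizer. For symmetric $Y$, the derivative of the squared norm under conjugation by $e^{\tau Y}$ at $\tau=0$ is
$$2\langle Y,\ \alpha\alpha^\top+\Delta^*(ZZ^\top)-Z^\top Z\rangle .$$
So $y_j$ is balanced, and (3) is the vanishing of the moment map for conjugation. Since $\|y_j\|\le\|z_j\|$, a subsequence converges to a balanced automaton $y$. All invariants agree at $y$ and $z$. By Fact 3, $y$ and $z$ define the same point of $\mathcal K$.

It therefore suffices to approximate $\operatorname{eig}(Z^\top Z)$ when $(Z,\alpha)$ is balanced and minimal. In that case $Z$ is injective, because the tree vectors span $V$. So $\Lambda=Z^\top Z$ and $W=Z\Lambda^{-1/2}$ define a normal triple.

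Take an arbitrarily small open neighborhood of this triple among normal triples, on which $(W\Lambda^{1/2},\alpha)$ remains minimal. Choose in it a triple $x=(W,\Lambda,\alpha)$ whose reachable space $R$ has the largest possible dimension. By Lemma 1, it is enough to show that $R=V$.

**Step 3: transversality.** Let $\mathcal M$ be the manifold of all triples $(W',\Lambda',\alpha')$ with $W'$ an isometry and $\Lambda'\succ0$. The normal triples are the zeros of the map
$$\mu(W',\Lambda',\alpha')=\alpha'\alpha'^\top+\Phi_{W'}(\Lambda')-\Lambda',$$
which takes values in the symmetric matrices. Let $\mathcal M_R\subseteq\mathcal M$ be defined by $\alpha'\in R$ and $W'R\subseteq F(R)$. This is a submanifold: one chooses an isometry $R\to F(R)$ and then extends it to $R^\perp$. We claim that $d\mu$ is surjective already on $T_x\mathcal M_R$.

Suppose a symmetric matrix $Y$ is orthogonal to the image. Varying $\Lambda$ gives $\Phi^*(Y)=Y$. By Lemma 3, $\langle Y,X\rangle=\langle Y,\Phi^d(X)\rangle\to0$ whenever $\Pi X\Pi=0$. Hence $Y=\Pi Y\Pi$. In particular $Y\alpha=0$, and $\Delta(Y)$ vanishes on $F(R)$.

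Next we vary $W$ while keeping it fixed on $R$. The available directions are those with $\dot W=\dot W\Pi$ and $W^\top\dot W$ antisymmetric. Each of them gives
$$\operatorname{tr}\big(\dot W^\top\Delta(Y)W\Lambda\big)=0.\tag{5}$$
The matrix $D=\Delta(Y)W-WY$ satisfies $D=D\Pi$ and $W^\top D=0$. Taking $\dot W=D$ in (5) gives $\operatorname{tr}(D^\top D\Lambda)=0$. Therefore
$$\Delta(Y)W=WY.\tag{6}$$
The matrix $C=[Y,\Lambda]$ is antisymmetric. Taking $\dot W=W\Pi C\Pi$ in (5) gives $\frac12\|\Pi C\Pi\|_F^2=0$.

Since $\Delta$ preserves commutators and transposes, we have $\Delta^*([\Delta(Y),X])=[Y,\Delta^*(X)]$. Together with (6) and (2), this yields
$$\Phi(C)=\Delta^*\big([\Delta(Y),W\Lambda W^\top]\big)=[Y,\Lambda-\alpha\alpha^\top]=C .$$
Lemma 3 now gives $C=0$.

So $Y$ commutes with $\Lambda$, and $Z=W\Lambda^{1/2}$ satisfies $\Delta(Y)Z=ZY$. Since $F(e^Y)=e^{\Delta(Y)}$ and $Y\alpha=0$, conjugation by $e^Y$ fixes the minimal automaton $(Z,\alpha)$. Thus $e^{-Y}$ fixes all its tree vectors, and $Y=0$. This proves the claim.

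It follows that $\mu^{-1}(0)$ is a manifold near $x$, and that
$$T_x\mathcal M=T_x\mu^{-1}(0)+T_x\mathcal M_R .\tag{7}$$
By the choice of $x$, the rank of $\Gamma$ is constant on $\mu^{-1}(0)$ near $x$. The reachable space of such a triple $y$ can therefore be written $O(y)R$, where $O(y)$ is orthogonal, depends smoothly on $y$, and satisfies $O(x)=I$.

Orthogonal matrices act on $\mathcal M$ by
$$O\cdot(W',\Lambda',\alpha')=(F(O)W'O^\top,\ O\Lambda'O^\top,\ O\alpha'),$$
and $O(y)^{-1}\cdot y\in\mathcal M_R$. Consider the map $(O,z)\mapsto O\cdot z$ with $z\in\mathcal M_R$. The image of its differential at $(I,x)$ contains both terms on the right of (7), so the map is a submersion there. Consequently, every triple in some neighborhood of $x$ *in $\mathcal M$* has a reachable space of dimension at most $\dim R$.

**Step 4: triples with reachable space $V$ are dense in $\mathcal M$.** The function $\det\Gamma$ is real analytic on $\mathcal M$. So it suffices to find one such triple in each connected component.

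Given an isometry $W_0$, choose a minimal automaton $(Z,\alpha')$ with $\|Z-W_0\|<1$. We follow a path of injective maps in three stages. First move linearly from $W_0$ to $Z$. Then shrink $Z$ by a positive scalar until the Gram matrix $G$ of its tree vectors is finite; this preserves minimality. Finally conjugate by $G^{\tau/2}$ for $0\le\tau\le1$.

We end at a minimal automaton $(W_1,\alpha_1)$ whose Gram matrix of trees is $I$, so $W_1$ is an isometry. Its context vectors span $V$ and lie in $R(W_1,\alpha_1)$, so this space is $V$. The polar factors of the path join $W_0$ to $W_1$ through isometries. This proves density.

Steps 3 and 4 together force $R=V$. ∎

## D Proof of Theorem 3

The implication (b) ⇒ (a) is immediate, since all entries of $\lambda$ are positive.

### (c) implies (b)

For $i>m$, let $\pi(i)\in[m]$ be the group containing $\lambda_i=x_{i-m}$. Choose $j_0\in[m]\setminus\{\pi(m+1)\}$. Take root $n$ and root flow $\varepsilon$, and put $e_i=2^{n-i}\varepsilon$. We use the following rules.

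* For $i>m$, the rule $i\to(i,\pi(i))$ has flow $\lambda_i-e_i$.
* For $i>m+1$, the rule $i\to(i-1,i-1)$ has flow $e_i$.
* The rule $m+1\to(j_0,j_0)$ has flow $e_{m+1}$.
* For $j\le m$, the rule $j\to\sigma_j$ has flow equal to the inflow of $j$, which is $B+O(\varepsilon)$.

Conditions (A1) and (A2) hold, with these inflows in place of $\lambda_1,\dots,\lambda_m$. Condition (A3) follows by descending induction from state $n$. By Lemma 2, the spectrum of $f=\sqrt{\varepsilon P}$ tends to $\lambda$ as $\varepsilon\to0$.

Each tree has at most one derivation. So, up to a constant, $f$ is computed by the same grammar with the square roots of the probabilities as weights. A derivation is determined by the lengths of $2^{3m}-1$ runs of rules of the first kind, and each such rule has weight less than $1$. Hence $f$ is strongly convergent.

Let $z_i$ be the total weight derived from state $i$; it equals $1$ for $i\le m$. Multiplying the weight of each rule $i\to(j,k)$ by $z_jz_k/z_i$ gives a PCFG whose distribution is proportional to $f$.

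### (a) implies (c)

We take a limit of normal triples and show that it decomposes into deterministic cycles, each step of which emits a fixed tree.

**Step 1: the limit.** By Lemma 1 and compactness, a subsequence of the normal triples of the given functions converges to a normal triple $(W,\Lambda,\alpha)$ with $\operatorname{eig}(\Lambda)=\lambda$. Let $W_2:V\to V\otimes V$ be the binary component of $W$. Taking traces in (2) gives
$$2\sum_\sigma\omega_\sigma^\top\Lambda\omega_\sigma=\operatorname{tr}\Lambda+\|\alpha\|^2=2mB+\|\alpha\|^2 .$$
Since $\|\omega_\sigma\|\le1$ and $\Lambda\preceq BI$, we obtain
$$\alpha=0,\qquad\Phi(\Lambda)=\Lambda,\qquad\omega_\sigma^\top\Lambda\omega_\sigma=B\quad(\sigma\in\Sigma).\tag{8}$$
As in Appendix B, the matrix $G=\sum_t\omega(t)\omega(t)^\top$ satisfies $G\preceq I$ and $G=W^\top F(G)W$.

Call a context of drop one a *step*. For $c=(*,t)$ let $K_c=(I\otimes\omega(t)^\top)W_2$, and define $K_c$ symmetrically for $c=(t,*)$. Then $\|K_c\|\le\|\omega(t)\|\le1$. A context of drop $d$ is a word $c_1\cdots c_d$ of steps, read from the root, and we put $K_c=K_{c_d}\cdots K_{c_1}$.

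For each approximating automaton, with its own maps $K_c$, we have
$$\sum_c|\omega(t)^\top K_c\,\alpha(c')|=\sum_c|f(c'[c[t]])|\le\sum_{t'}|t'||f(t')|<\infty .$$
This counting argument is taken from Rabusseau et al. (2016). By minimality, $\sum_c\|K_c\|<\infty$.

Now consider a finite signed sum $\sum\pm K_c$ over distinct contexts of the same drop $d\ge1$. Its $p$th power has norm at most $\sum_{\operatorname{drop}(c)=pd}\|K_c\|$, which tends to zero. So its spectral radius is less than $1$, and in the limit automaton it is at most $1$. Choosing the signs appropriately, we find that every subspace $E$ invariant under all the limit maps $K_c$ satisfies
$$\sum_{\operatorname{drop}(c)=d}\big|\operatorname{tr}(K_c|_E)\big|\le n\qquad(d\ge1).\tag{9}$$
This is our only use of strong convergence.

**Step 2: norm-preserving paths.** Call a tree $t$ *rigid* if $\|\omega(t)\|=1$. Since $G\preceq I$, the vector of a rigid tree is orthogonal to the vector of every other tree. If $t=(t_1,t_2)$ is rigid, then so are $t_1$ and $t_2$, and $W\omega(t)=\omega(t_1)\otimes\omega(t_2)$. If $t$ is a rigid leaf, then $W_2\omega(t)=0$.

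For rigid $t$, let $J(t)$ be the sum of $\omega(t')\omega(t')^\top$ over all occurrences of subtrees $t'$ of $t$, including $t$ itself. Then
$$\Phi(J(t))=J(t)-\omega(t)\omega(t)^\top.\tag{10}$$

For an infinite word $\xi=c_1c_2\cdots$ of steps, let $\xi^+=c_2c_3\cdots$, and let $t_\xi$ be the tree appearing in $c_1$. Define
$$V_\xi=\{u:\|K_{c_1\cdots c_d}u\|=\|u\|\text{ for all }d\}.$$
This is a subspace because the $K_c$ are contractions. Let $u\in V_\xi$ be a unit vector, and put $u^+=K_{c_1}u\in V_{\xi^+}$. Equality of norms forces $t_\xi$ to be rigid. It also forces $Wu$ to equal $u^+\otimes\omega(t_\xi)$ or $\omega(t_\xi)\otimes u^+$, according to the side of $c_1$. In particular,
$$\Phi(uu^\top)=u^+u^{+\top}+\omega(t_\xi)\omega(t_\xi)^\top.\tag{11}$$

Every $V_\xi$ is orthogonal to every $\omega(t)$, by induction on $t$. For a leaf, $Wu$ has no leaf component. For $t=(t_1,t_2)$, the product $\langle u,\omega(t)\rangle=\langle Wu,\omega(t_1)\otimes\omega(t_2)\rangle$ has a factor $\langle u^+,\omega(t_i)\rangle=0$.

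The spaces $V_\xi$ are also mutually orthogonal. A common first step preserves the inner product. At the first differing step, the inner product has a factor pairing either the vectors of two distinct rigid trees, or some $u^+$ with a tree vector. Hence only finitely many $V_\xi$ are nonzero.

**Step 3: every stationary matrix contains such a path.** Call $X$ *stationary* if $X\succeq0$ and $\Phi(X)=X$. Let $X\ne0$ be stationary with range $E$. By (4), $WE\subseteq F(E)$, so $E$ is invariant under all $K_c$. We claim that $E\cap V_\xi\ne0$ for some $\xi$.

Let $\Psi(Y)=\sum_{c\text{ a step}}K_cYK_c^\top$, so that $\Psi^*(Y)=W_2^\top(Y\otimes G+G\otimes Y)W_2$. Put $N=I-G$ and $D=W_2^\top(N\otimes N)W_2\succeq0$. Expanding $N=W_2^\top(I-G\otimes G)W_2$ in two ways gives
$$N=\Phi^*(N)-D=\Psi^*(N)+D .$$
Pairing the first equality with $\Lambda\succ0$ and using (8) shows that $D=0$. Thus $\Psi^*(N)=N$.

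If $\langle N,X\rangle>0$, then $\langle N,\Psi^d(X)\rangle$ is a positive constant. Otherwise $G$ is the identity on $E$, and $\Psi(X)=\Phi(X)=X$. In both cases $\Psi^d(X)\not\to0$.

So $L=\sum_{c\text{ a step}}K_c|_E\otimes K_c|_E$ has spectral radius at least $1$. The traces of the powers of a matrix tend to zero only if its spectral radius is less than $1$. Therefore
$$\operatorname{tr}L^d=\sum_{\operatorname{drop}(c)=d}\big(\operatorname{tr}(K_c|_E)\big)^2\not\to0 .$$
Comparing with (9), we find $\eta>0$ and contexts $c$ of arbitrarily large drop with $\|K_c|_E\|\ge\eta$.

Every step in these contexts has $\|\omega(t)\|\ge\eta$, so the steps come from a finite set. By compactness there are a unit vector $u\in E$ and an infinite word $c_1c_2\cdots$ over this set with $\|K_{c_1\cdots c_d}u\|\ge\eta$ for all $d$. These norms decrease to a positive limit. Any limit point $(u',\xi)$ of the pairs $(K_{c_1\cdots c_d}u,\ c_{d+1}c_{d+2}\cdots)$ therefore has $0\ne u'\in E\cap V_\xi$. This proves the claim.

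**Step 4: decomposition into cycles.** Keep $X$ and $E$ as above. The first step of $\xi$ maps $E\cap V_\xi$ isometrically into $E\cap V_{\xi^+}$. Only finitely many of these spaces are nonzero, so $E\cap V_\xi\neq0$ for some periodic $\xi$. Around the cycle of its shifts $\zeta$, the spaces $E\cap V_\zeta$ have a common dimension $k$, and the isometries between them are onto.

Let $\Pi_\zeta$ be the orthogonal projection onto $E\cap V_\zeta$. By (10) and (11), the matrix
$$X_0=\sum_\zeta\big(\Pi_\zeta+kJ(t_\zeta)\big)$$
is stationary. Its range lies in $E$, because $WE\subseteq F(E)$. Subtract from $X$ the largest multiple of $X_0$ that leaves it positive semidefinite. The result is a stationary matrix of smaller rank.

Starting from $X=\Lambda$ and repeating, we obtain
$$\Lambda=\sum_\xi\big(\Lambda_\xi+\operatorname{tr}(\Lambda_\xi)J(t_\xi)\big),$$
where $\Lambda_\xi\succeq0$ is supported on $V_\xi$. Diagonalizing each $\Lambda_\xi$ gives a finite sum
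$$\Lambda=\sum_ly_l\big(u_lu_l^\top+J(t_l)\big).$$
Here $y_l>0$, the trees $t_l$ are rigid, and the vectors $u_l$ are orthonormal and orthogonal to all tree vectors.

**Step 5: the partition.** For a tree $t$ occurring as a subtree of some $t_l$, let $w_t=\sum_ly_l\#_t(t_l)$, where $\#_t$ counts occurrences. By orthogonality, the eigenvalues of $\Lambda$ are the numbers $y_l$ and $w_t$. By (8), every letter $\sigma$ occurs and has $w_\sigma=B$. The remaining eigenvalues are therefore the $x_i$.

In particular $y_l>B/4$ for all $l$, and $w_t<B/2$ for every $t$ that is not a leaf. So each such $t$ occurs exactly once among all the $t_l$, and $w_t$ equals the corresponding $y_l$.

If $t_l$ has $p_l$ leaves, it has $p_l-1$ internal nodes. Hence the multiset $\{x_i\}$ consists of $p_l$ copies of $y_l$ for each $l$. Assign one copy to each leaf of $t_l$, and group the copies by leaf label. The group of $\sigma$ has sum $w_\sigma=B$, which proves (c). ∎
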